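# Invariance and Separability of Unilateral Markov Fields with an Arbitrary First Column

Claude

*Autonomous unpublished manuscript*

*Abstract*— Idier and Goussard built a binary unilateral Markov field from one measure τ on elementary cells. Assuming an independent first column, they proved that all cells have law τ if and only if τ is separable. Here that assumption is removed, and arbitrary finite alphabets are allowed with no positivity condition. When columns are indexed by ℤ^d, τ is the common cell law of arbitrarily long fields if and only if it is a finite mixture of separable measures with the same conditional laws as τ. The condition remains necessary when the cell laws approach τ only on average over growing windows. On the original free-boundary strip, with at least three rows and sufficiently many columns, the exact condition is different: the transition variables must be conditionally independent given an explicit label. If the support of τ is connected, only separable measures remain, and the nonseparability that J columns can sustain is exponentially small in J. A binary example with columns indexed by ℤ shows that exponential order is optimal there. All binary solutions are listed.

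*Index Terms*— Markov random fields, unilateral processes, separability, entropy, common information, probabilistic cellular automata.

## I. INTRODUCTION

The local marginals of a Markov random field are rarely available in closed form. Unilateral constructions, following Pickard [1], offer a way around this difficulty. One chooses a measure on a small cell, generates the field from its conditional laws, and asks when every cell of the result carries the chosen measure. On finite rectangular lattices with a second-order neighborhood, stationary Markov fields were characterized by Champagnat, Idier, and Goussard [2].

For layered media, Idier and Goussard [3] introduced a lattice in which columns of location variables alternate with columns of transition variables. Their main theorem [3, Theorem 1] states that the cell measure τ is reproduced on every cell if and only if it is *separable*, meaning that the transition variables of a cell are independent. Their construction, however, takes the first column to be independent and identically distributed (i.i.d.), and necessity is read off from that column: transitions issued from independent sites are independent. The theorem thus leaves open whether separability is forced by invariance or by the initialization. A correlated first column might sustain a nonseparable measure indefinitely.

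Later work on probabilistic cellular automata (PCA's) treats neighboring questions. Mairesse and Marcovici [4] and Casse and Marckert [5] give conditions for a PCA to preserve a product or Markov law. Marcovici and Taati [6] prove that a positive-rate PCA which preserves an i.i.d. law is exponentially ergodic. These results start from a stationary law of a prescribed form. In the present problem only a cell marginal is prescribed, and positivity cannot be assumed, because the layered model violates it. For general stationary fields in two or more dimensions, the extension of a prescribed local marginal is undecidable [7].

The purpose of this paper is to determine exactly which measures on finite alphabets can be sustained when the first column is arbitrary. The answer is given both for unbounded columns and for the free-boundary strip of [3]. Nonseparable solutions exist in both cases, but not the same ones.

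Several tools are borrowed. The entropy balance is in the tradition of Holley [8]; see [9] for PCA's and [10] for lattice gases. The common part of two random variables is due to Gács and Körner [11]. The link between tail σ-fields and asymptotic independence goes back to Lanford and Ruelle [12]. Strict contraction of relative entropy and its tensorization are due to Ahlswede and Gács [13], and are applied to PCA's in [6]. The new step is to recover product structure from a cell marginal alone. We show that the transitions of a cell can be moved arbitrarily far apart without changing their joint law, and then condition on the tail of the column.

Section II contains the main results. The problem is stated in Section II-A, and the required labels are defined in Section II-B. The unbounded lattice and the strip are treated in Sections II-C and II-D, and a quantitative form is given in Section II-E. In Section III the results are applied to the binary layered model. Section IV concludes. The longer proofs are in the Appendices.

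## II. CHARACTERIZATION OF INVARIANT CELL MEASURES

### A. Problem Statement

Let τ be the law of a vector $(Q,T)$, where $T=(T^1,\dots,T^m)$ and $m\ge2$. All components take values in finite alphabets, and $\mathcal Q$ is the alphabet of $Q$. Superscripts on $T$ and $t$ are indices. The marginals of τ are $\tau_Q$ and $\tau_T$, and the symbol τ also denotes its conditional laws. These are fixed arbitrarily on conditioning values of probability zero. The measure τ is *separable* if $\tau_T$ is a product law.

Fix distinct vectors $v_1,\dots,v_m\in\mathbb Z^d$. Two sets of rows $V$ are considered:

- the *unbounded lattice*, where $V=\mathbb Z^d$ and $d$, $m$, and the $v_k$ are arbitrary;
- the *strip*, where $V=\{1,\dots,I\}$, $I\ge3$, $m=3$, and $(v_1,v_2,v_3)=(-1,0,1)$.

Site $(x,j)$ carries a location variable $Q_{xj}$. If $x$ and $x+v_k$ lie in $V$, a transition variable $T^k_{xj}$ joins $(x,j)$ to $(x+v_k,j+1)$. Put

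$$R_{xj}=(T^k_{xj})_k,\qquad L_{x,j+1}=(T^k_{x-v_k,j})_k .$$

The *right cells* are the pairs $(Q_{xj},R_{xj})$, and the *left cells* are the pairs $(Q_{x,j+1},L_{x,j+1})$. In rows $1$ and $I$ of the strip, missing transitions are omitted and τ is replaced by the corresponding marginal.

A *field with $J$ columns* is a sequence $(\mathbf Q_1,\mathbf T_1,\dots,\mathbf T_{J-1},\mathbf Q_J)$ that satisfies two assumptions.

*Assumption H1):* The sequence is a Markov chain.

*Assumption H2):* Given $\mathbf Q_j$, the vectors $R_{xj}$ are independent with laws $\tau(\cdot\mid Q_{xj})$. Given $\mathbf T_j$, the variables $Q_{x,j+1}$ are independent with laws $\tau(\cdot\mid L_{x,j+1})$.

Nothing is assumed about the law of $\mathbf Q_1$. The model of [3] is the binary field on the strip with $\mathbf Q_1$ i.i.d. of law $\tau_Q$.

*Definition 1:* A field is *invariant* if every cell has law τ, or the corresponding marginal when the cell is truncated. The measure τ is *admissible* if an invariant field with $J$ columns exists for every $J\ge2$.

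Allowing arbitrary site-dependent kernels in H2) would not enlarge the class, since invariance identifies them with the conditional laws of τ.

### B. Common Labels and Reweightings

Join two points of the support of τ if they have the same $q$ or the same $t$. Let $Z$ be the connected component that contains $(Q,T)$, and let κ be the number of components. The label $Z$ is a function of $Q$ and also a function of $T$; it is their common part [11]. The support is called *connected* if $\kappa=1$. This holds in particular for strictly positive τ.

*Definition 2:* A *reweighting* of τ is a measure

$$\tau_w=\sum_z w_z\,\tau(\cdot\mid Z=z), \tag{1}$$

where $w$ is a probability vector on the κ components.

Reweightings are exactly the probability measures $\sigma\ll\tau$ such that $\sigma(t\mid q)=\tau(t\mid q)$ and $\sigma(q\mid t)=\tau(q\mid t)$ wherever the left sides are defined. Indeed, these identities say that $\sigma/\tau$ is a function of $q$ alone and also of $t$ alone.

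The strip requires a coarser label. Join two points of the support if they have the same $q$, the same $(t^1,t^2)$, or the same $(t^2,t^3)$. Let $Y$ be the resulting component. It is a function of each of $Q$, $(T^1,T^2)$, and $(T^2,T^3)$.

### C. Invariance on the Unbounded Lattice

Let $B_n=\{1,\dots,n\}^d$.

**Theorem 1:** On the unbounded lattice, the following properties of τ are equivalent.

- P0) There is an invariant field with infinitely many columns that is stationary in $x$ and $j$.
- P1) τ is admissible.
- P2) For each $n$ there is a random sequence $(\mathbf Q_1,\mathbf T_1,\dots,\mathbf Q_{n+1})$, required to satisfy H2) only at the sites $x\in B_n$, such that the average of the laws of $L_{x,j+1}$ over $x\in B_n$ and $1\le j\le n$ tends to $\tau_T$ as $n\to\infty$.
- P3) τ is a convex combination of at most κ separable reweightings of τ.

In particular, a measure with connected support is admissible if and only if it is separable.

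*Proof:* See Appendix B.

*Remark:* Property P2) allows any boundary behavior and asks only for approximate invariance on average. Property P3) is a finite system of polynomial equations and inequalities, so admissibility is decidable for rational τ. The number κ cannot be lowered: if $Q=T^1=\dots=T^m$ takes κ values, the only separable reweightings are the κ point masses.

### D. Invariance on the Strip

At a free boundary, $Q$ is generated from two transitions only. Reweighting by $Z$ may change this truncated kernel, whereas reweighting by $Y$ does not. This leads to a different criterion.

**Theorem 2:** Consider the strip of height $I\ge3$, and let $J>|\mathcal Q|^I$. An invariant field with $J$ columns exists if and only if

$$\tau(t^1,t^2,t^3\mid y)=\tau(t^1\mid y)\,\tau(t^2\mid y)\,\tau(t^3\mid y) \tag{2}$$

for every value $y$ of $Y$. Hence (2) is equivalent to admissibility on the strip, whatever its height.

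*Proof:* See Appendix C.

When $Y$ is constant, (2) is the separability condition of [3], now obtained without any assumption on the first column.

### E. Fields with Finitely Many Columns

Logarithms are natural. We write $H$ for entropy, $\mathcal I$ for mutual information, and $D$ for relative entropy. A subscript τ refers to the generic cell $(Q,T)$. Nonseparability is measured by

$$\Delta(\tau)=\sum_{k=1}^m H_\tau(T^k)-H_\tau(T),$$

which vanishes exactly for separable measures. Let $\tau_{\min}$ be the smallest nonzero value of τ.

**Theorem 3:** Suppose that τ has connected support and is not a point mass. If an invariant field with $J\ge2$ columns exists, then

$$\Delta(\tau)\le C\,H_\tau(Q)\,(1-2\tau_{\min}^2)^{J-2}, \tag{3}$$

where $C=5$ on every strip and $C=m-1$ on the unbounded lattice.

**Corollary 1:** Suppose that τ has connected support. In an invariant field on the unbounded lattice with columns indexed by all $j\in\mathbb Z$, every column $\mathbf Q_j$ is i.i.d. No stationarity need be assumed.

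*Proof of Theorem 3 and Corollary 1:* See Appendix D.

For a measure already known to be separable and strictly positive, Corollary 1 also follows from [6].

With an i.i.d. first column, a nonseparable measure fails at the second column. The next result shows that, on the unbounded lattice, no fixed number of columns suffices once the first column is free.

**Proposition 1:** Let $V=\mathbb Z$ and $(v_1,v_2,v_3)=(-1,0,1)$. For every $J\ge2$ there is a strictly positive binary measure τ that has an invariant field with $J$ columns and satisfies

$$\tau_{\min}\ge 1/32,\qquad \Delta(\tau)\ge 2^{-16J-1}.$$

*Proof:* See Appendix E.

On this lattice, among binary measures with all entries at least $1/32$, the largest nonseparability sustainable over $J$ columns is therefore $e^{-\Theta(J)}$.

## III. APPLICATION TO THE LAYER BOUNDARY MODEL

### A. Binary Measures

A *subcube* of $\{0,1\}^m$ is a set obtained by fixing some of the coordinates. We say that $T^k$ *copies* $Q$ if $T^k=Q$ almost surely or $T^k=1-Q$ almost surely.

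**Corollary 2:** Let all variables be binary, and let τ be nonseparable. Then τ is admissible on the unbounded lattice if and only if one of the following holds.

a) The $T^k$ are conditionally independent given $Q$, and at least one of them copies $Q$.

b) There are a product law μ, a subcube $A$ with $0<\mu(A)<1$, and $0<\theta<1$ such that $\tau_T=\theta\mu+(1-\theta)\mu(\cdot\mid A)$, and $Q$ or $1-Q$ is the indicator of $\{T\in A\}$.

On the strip, τ is admissible if and only if the $T^k$ are conditionally independent given $Q$, and either $T^2$ copies $Q$ or both $T^1$ and $T^3$ do.

*Proof:* Let τ be admissible on the unbounded lattice. By Theorem 1, $\kappa>1$. Thus $Z$ can be identified with $Q$, and the laws $\mu_0,\mu_1$ of $T$ given $Q=0,1$ have disjoint supports. Put $\mu_p=(1-p)\mu_0+p\mu_1$. By P3), $\mu_p$ and $\mu_{p'}$ are product laws for some $p<\tau(Q=1)<p'$.

Suppose that $0<p<p'<1$. The two laws then have the same support, on which their ratio has the form $\prod_k\varphi_k(t^k)$ and takes two values. Two nonconstant positive factors would produce at least three values. Hence the laws differ in one factor only, and their mixture $\tau_T$ is a product, a contradiction.

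If $(p,p')=(0,1)$, we obtain a), because product laws with disjoint supports have disjoint marginal supports in some coordinate. If $p=0$ and $p'<1$, we obtain b) with $\mu=\mu_{p'}$ and $A=\operatorname{supp}\mu_0$. The remaining case is symmetric. Conversely, in a) and b) the variable $Q$ is a function of $T$, and the stated decomposition is of the form P3).

On the strip, a nonseparable measure can satisfy (2) only if $Y$ is nonconstant, that is, equivalent to $Q$. Condition (2) then says that $\mu_0$ and $\mu_1$ are products. For such laws, $Y$ is equivalent to $Q$ exactly when their supports are disjoint in coordinate 1 or 2, and also in coordinate 2 or 3. □

### B. Markov–Bernoulli Random Fields

The layered model of [3] imposes

$$\tau(T=0\mid Q=0)=1,\qquad \tau(Q=1\mid T=0)=\epsilon. \tag{4}$$

The separable measures satisfying (4) define the Markov–Bernoulli random fields. The parameter ε is the probability that a boundary starts without a predecessor. The deconvolution experiments of [3] use $\epsilon=0$.

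**Corollary 3:** Let τ be binary, with $m=3$ and $0<\tau(Q=1)<1$, and assume (4).

1) If $\epsilon>0$, then on either lattice τ is admissible if and only if it is separable.

2) If $\epsilon=0$, then τ is admissible on the unbounded lattice if and only if
$$\tau=\theta\tau^*+(1-\theta)\delta_0,\qquad 0<\theta\le1, \tag{5}$$
where $\tau^*$ is separable and satisfies (4) with $\epsilon=0$, and $\delta_0$ is the point mass at the empty cell.

3) If $\epsilon=0$ and no $T^k$ equals $Q$ almost surely, then τ is admissible on the strip if and only if it is separable.

*Proof:* If $\epsilon>0$, the support contains $(q,t)=(0,0)$ and $(1,0)$, so $Z$ and $Y$ are constant. Theorems 1 and 2 give 1). If $\epsilon=0$, the reweightings are the measures $(1-p)\delta_0+p\,\tau(\cdot\mid Q=1)$. Since $\delta_0$ is separable, P3) holds exactly when one of them with $p\ge\tau(Q=1)$ is separable, which is (5). Statement 3) follows from Corollary 2. □

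Under (5), the covariance of $T^k$ and $T^l$ for $k\ne l$ is $\theta(1-\theta)\,\tau^*(T^k=1)\,\tau^*(T^l=1)$. Nonseparable solutions therefore occur within the layered model itself. They can be realized by one global random choice between a Markov–Bernoulli field and the empty field.

## IV. CONCLUSION

For finite alphabets, the invariance problem of [3] has been solved with no assumption on the first column. On the unbounded lattice, the admissible measures are the mixtures of their own separable reweightings. On the strip, they are the measures that are separable conditionally on $Y$. In particular, when $\epsilon>0$ and $0<\tau(Q=1)<1$, no choice of initialization gives the layered model an admissible cell measure outside the Markov–Bernoulli family.

Two quantitative questions remain. The threshold $J>|\mathcal Q|^I$ of Theorem 2 is not claimed to be optimal, and no counterpart of (3) has been proved for disconnected supports.

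## APPENDIX A
## PRELIMINARY PROPERTIES

The first property is the sufficiency argument of [3], written for general alphabets.

*Property 1:* Let $\sigma\ll\tau$ be separable. Suppose that each kernel used in H2) is the same under σ and τ whenever the conditioning value has positive σ-probability. If $\mathbf Q_1$ is i.i.d. of law $\sigma_Q$, then so is every $\mathbf Q_j$, and every cell has law σ or the corresponding marginal.

*Proof:* If $\mathbf Q_j$ is i.i.d. of law $\sigma_Q$, the right cells are independent and distributed according to σ. By separability, all the variables of $\mathbf T_j$ are independent. The vectors $L_{x,j+1}$ partition these variables, so they are independent and distributed according to $\sigma_T$. By H2), the left cells are then independent and distributed according to σ. Induction completes the proof. □

The law of a field is an affine function of the law of $\mathbf Q_1$. If τ is a mixture of measures σ as above, the same mixture of i.i.d. first columns therefore gives an invariant field, stationary in $j$.

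*Property 2:* For finite-valued pairs $(X_i,W_i)$ and a finite index set $F$, put

$$\ell(F)=\sum_{i\in F}H(X_i\mid W_i)-H(X_F\mid W_F).$$

Then ℓ is nonnegative and superadditive on disjoint sets. It vanishes if and only if $P(x_F\mid w_F)=\prod_iP(x_i\mid w_i)$ whenever $P(w_F)>0$.

*Proof:* The quantity $\ell(F)$ is the mean relative entropy of $P(\cdot\mid W_F)$ with respect to $\prod_iP(\cdot\mid W_i)$. Superadditivity follows from

$$H(X_{F\cup G}\mid W_{F\cup G})\le H(X_F\mid W_F)+H(X_G\mid W_G).\qquad\square$$

The *multi-information* of $X=(X_1,\dots,X_n)$ is

$$M(X)=\sum_iH(X_i)-H(X)=\sum_i\mathcal I(X_i;X_{<i}).$$

It is nonnegative and superadditive on disjoint subfamilies. Hence it cannot decrease when variables are added.

*Property 3:* Let each $W_i$ be obtained from $X_i$ through a channel $K_i$, the channels acting independently. Suppose that $D(\alpha K_i\Vert P_{W_i})\le s\,D(\alpha\Vert P_{X_i})$ for all $i$ and all laws $\alpha\ll P_{X_i}$. Then $M(W)\le sM(X)$. The hypothesis always holds with $s=1$.

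*Proof:* We have

$$\mathcal I(W_i;W_{<i})\le\mathcal I(W_i;X_{<i})\le s\,\mathcal I(X_i;X_{<i}).$$

The first inequality is data processing. The second is the hypothesis, applied to the conditional laws of $X_i$ given $X_{<i}$ and averaged. Summing over $i$ gives the result. □

## APPENDIX B
## PROOF OF THEOREM 1

Property 1 gives P3) ⇒ P0), and P0) ⇒ P1) ⇒ P2) are immediate. We prove P2) ⇒ P3) in four steps. Define the map $S$ on columns of transition vectors by

$$(Sr)^k_x=r^k_{x-v_k}.$$

It converts the right grouping of a column into its left grouping.

*Step 1) Reduction to a stationary triple.* Average the laws of $(\mathbf Q_j,\mathbf T_j,\mathbf Q_{j+1})$, recentered at $x$, over $x\in B_n$ and $1\le j\le n$. By compactness, a subsequence converges weakly to the law of a triple $(\mathbf Q,\mathbf T,\mathbf Q')$.

This law is translation invariant, because a fixed translation changes only $O(n^{d-1})$ points of $B_n$. The columns $\mathbf Q$ and $\mathbf Q'$ have the same law, because the corresponding averages differ by at most $1/n$ in total variation. Assumption H2) is a family of linear identities between cylinder probabilities. Each identity holds for all but a vanishing fraction of the translates, so the limit satisfies H2) at all sites.

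Let $R$ and $L=SR$ be the two groupings of $\mathbf T$, with laws ρ and ν. By P2), $L_x$ has law $\tau_T$. Hence $Q'_x$ and $Q_x$ have law $\tau_Q$, and $R_x$ has law $\tau_T$. Since $\mathbf Q$ and $\mathbf Q'$ have the same law, ρ is the image of ν under independent applications of the channel

$$K(r\mid l)=\sum_q\tau(q\mid l)\,\tau(r\mid q).$$

On the support of $\tau_T$, this channel satisfies

$$\tau_T(l)K(r\mid l)=\tau_T(r)K(l\mid r),\qquad K(l\mid l)>0, \tag{B.1}$$

and its communicating classes are the level sets of $Z$.

*Step 2) Entropy balance.* Let $\tilde R$ be obtained by applying $K$ independently to the $L_x$, so that $\tilde R$ has law ρ. Apply Property 2 to the pairs $(L_x,\tilde R_x)$. By (B.1), each pair has a symmetric law. Thus

$$\sum_{x\in F}H(L_x\mid\tilde R_x)=\sum_{x\in F}H(\tilde R_x\mid L_x)=H(\tilde R_F\mid L_F),$$

and consequently

$$\ell(F)=H(\tilde R_F\mid L_F)-H(L_F\mid\tilde R_F)=H(R_F)-H(L_F).$$

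The families $R_{B_n}$ and $L_{B_n}$ consist of the same transition variables, apart from $O(n^{d-1})$ of them. Therefore $\ell(B_n)=O(n^{d-1})$. For a fixed finite $F$ and large $n$, the box $B_n$ contains at least $c_Fn^d$ disjoint translates of $F$, with $c_F>0$. Superadditivity and translation invariance give $c_Fn^d\,\ell(F)\le\ell(B_n)$. Hence $\ell(F)=0$.

The equality case of Property 2 now yields

$$\nu_F(l)\prod_{x\in F}K(r_x\mid l_x)=\rho_F(r)\prod_{x\in F}K(l_x\mid r_x)$$

for all $l,r\in(\operatorname{supp}\tau_T)^F$. By (B.1), it follows that

$$\frac{\nu_F(l)}{\prod_x\tau_T(l_x)}=\frac{\rho_F(r)}{\prod_x\tau_T(r_x)}\quad\text{whenever }\prod_xK(r_x\mid l_x)>0. \tag{B.2}$$

Taking $r=l$ gives $\nu=\rho$, that is,

$$SR\text{ has the same law as }R. \tag{B.3}$$

Equation (B.2) then shows that $\rho_F(r)/\prod_x\tau_T(r_x)$ depends only on the labels $Z(r_x)$. Since this holds for every finite $F$,

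$$P\big(R_0=t\mid Z(R_0),\,(R_x)_{x\ne0}\big)=\tau\big(t\mid Z=Z(R_0)\big). \tag{B.4}$$

*Step 3) Conditioning on the tail.* Define

$$\mathcal G_{y,n}=\sigma(R_x:\lVert x-y\rVert_\infty\ge n),\qquad\mathcal G=\bigcap_n\mathcal G_{y,n}.$$

The tail σ-field $\mathcal G$ does not depend on $y$. Consider

$$U_n=(S^nR)_0=(R^1_{-nv_1},\dots,R^m_{-nv_m}).$$

By (B.3), $U_n$ has law $\tau_T$, and (B.4) holds with $S^nR$ in place of $R$. The family $((S^nR)_x)_{x\ne0}$ contains all but $m$ of the transition variables, so its σ-field contains $\mathcal G$. The tower property gives

$$P(U_n=t\mid\mathcal G)=\sum_zw_{n,z}\,\tau(t\mid Z=z),\qquad w_{n,z}=P(Z(U_n)=z\mid\mathcal G).$$

Thus the conditional law of $U_n$ is the $T$-marginal of a random reweighting $\tau_{w_n}$. The mean of $w_n$ is the law $w^\circ$ of $Z$ under τ.

We next show that these reweightings become separable. By translation invariance, $e_k(n)=H(R^k_y\mid\mathcal G_{y,n})$ does not depend on $y$. By reverse martingale convergence, it increases to $H(R^k_y\mid\mathcal G)$. This limit, denoted $e_k$, is therefore independent of $y$ as well.

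The $v_k$ are distinct, so the sites $-nv_k$ are at mutual distance at least $n$. All components of $U_n$ other than the $k$th are thus $\mathcal G_{-nv_k,n}$-measurable. By the chain rule,

$$H(U_n\mid\mathcal G)=\sum_kH(U_n^k\mid U_n^1,\dots,U_n^{k-1},\mathcal G)\ge\sum_ke_k(n).$$

It follows that

$$E\,\Delta(\tau_{w_n})=\sum_ke_k-H(U_n\mid\mathcal G)\le\sum_k\big(e_k-e_k(n)\big)\longrightarrow0. \tag{B.5}$$

*Step 4) Extraction of a finite mixture.* The vectors $w_n$ lie in a compact simplex of dimension $\kappa-1$. Take a weak limit point of their laws. It has mean $w^\circ$. Since $w\mapsto\Delta(\tau_w)$ is continuous and nonnegative, (B.5) shows that it is carried by the compact set $\{w:\Delta(\tau_w)=0\}$.

Hence $w^\circ$ belongs to the convex hull of that set. By Carathéodory's theorem, it is a convex combination of at most κ of its points. The map (1) is affine and $\tau_{w^\circ}=\tau$, so P3) follows. □

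## APPENDIX C
## PROOF OF THEOREM 2

*Sufficient condition:* Under (2), each measure $\tau(\cdot\mid Y=y)$ is separable. Every kernel in H2) conditions on $Q$, $T$, $(T^1,T^2)$, or $(T^2,T^3)$, and each of these determines $Y$. Conditioning on $Y=y$ therefore leaves the kernels unchanged. Property 1, followed by mixing over $y$, gives an invariant field with any number of columns.

*Necessary condition:* We proceed in three steps.

*Step 1) Reduction to a stationary column.* Let Π be the transition matrix from $\mathbf Q_j$ to $\mathbf Q_{j+1}$. Its order is $N=|\mathcal Q|^I$. Call a column law *good* if the two-column field started from it is invariant. The good laws are the probability vectors of a linear subspace, since each requirement equates a linear function of the law to a constant times its total mass.

If $\pi_1$ starts an invariant field with $J>N$ columns, then $\pi_1\Pi^n$ is good for $0\le n<N$. By the Cayley–Hamilton theorem, it is good for every $n$. A limit point π of the Cesàro averages is good and satisfies $\pi\Pi=\pi$. Let $(\mathbf Q,\mathbf T,\mathbf Q')$ be the field started from π. Column indices are omitted from now on.

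*Step 2) Entropy balance.* Expand the entropy of this Markov triple in both directions. Since $H(\mathbf Q)=H(\mathbf Q')$,

$$H(\mathbf T\mid\mathbf Q')+H(\mathbf Q\mid\mathbf T)=\sum_iH(R_i\mid Q_i)+\sum_iH(Q'_i\mid L_i).$$

The left cell of row $i$ has the same law as the right cell of row $I+1-i$, including at the boundary. The right side therefore equals

$$\sum_iH(L_i\mid Q'_i)+\sum_iH(Q_i\mid R_i).$$

Each of the families $(L_i)$ and $(R_i)$ partitions $\mathbf T$. Apply Property 2 to the pairs $(L_i,Q_i')$ and to the pairs $(Q_i,R_i)$. The two nonnegative quantities ℓ have sum zero, so both vanish:

$$P(\mathbf t\mid\mathbf q')=\prod_i\tau(l_i\mid q_i'),\qquad P(\mathbf q\mid\mathbf t)=\prod_i\tau(q_i\mid r_i). \tag{C.1}$$

Put $f(\mathbf q)=\pi(\mathbf q)/\prod_i\tau_Q(q_i)$ on $(\operatorname{supp}\tau_Q)^I$. Computing $P(\mathbf q,\mathbf t)$ and $P(\mathbf t,\mathbf q')$ once from H2) and once from (C.1) gives

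$$f(\mathbf q)=\frac{P(\mathbf t)}{\prod_i\tau(r_i)}\quad\text{if }\prod_i\tau(q_i,r_i)>0, \tag{C.2}$$

$$f(\mathbf q')=\frac{P(\mathbf t)}{\prod_i\tau(l_i)}\quad\text{if }\prod_i\tau(q'_i,l_i)>0. \tag{C.3}$$

*Step 3) Use of the boundary.* Fix $q_2,\dots,q_I$ in the support of $\tau_Q$. Suppose that two values of $q_1$ both have positive joint τ-probability with the same pair $(t^2,t^3)$. Take this pair as $r_1$, and choose the other $r_i$ so that $\tau(q_i,r_i)>0$. By (C.2), the two values give the same $f$. Since $l_1$ is a pair $(t^1,t^2)$, equation (C.3) gives the same conclusion for two values compatible with a common $(t^1,t^2)$.

Thus $f$ depends on $q_1$ only through $Y(q_1)$. Given $Y(Q_1),Q_2,\dots,Q_I$, the variable $Q_1$ therefore has law $\tau(\cdot\mid Y=Y(Q_1))$. By H2), $T_1^3$ is conditionally independent of $(T_3^1,T_2^2)$ given $Y(Q_1)$.

These three transition variables form $L_2$, whose law is $\tau_T$. Hence

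$$\begin{aligned}H_\tau(T^3\mid T^1,T^2)&=H(T^3_1\mid T^1_3,T^2_2)\\&\ge H(T^3_1\mid T^1_3,T^2_2,Y(Q_1))=H_\tau(T^3\mid Y).\end{aligned}$$

Under τ, the label $Y$ is a function of $(T^1,T^2)$. The inequality therefore forces

$$\mathcal I_\tau(T^3;\,T^1,T^2\mid Y)=0.$$

The same argument in row $I$, applied to $L_{I-1}=(T^1_I,T^2_{I-1},T^3_{I-2})$, gives $\mathcal I_\tau(T^1;\,T^2,T^3\mid Y)=0$. The two identities imply (2). □

## APPENDIX D
## PROOF OF THEOREM 3 AND COROLLARY 1

Put $s=1-2\tau_{\min}^2$.

*Property 4:* Under the assumptions of Theorem 3, the channel $\tau(q\mid t)$ satisfies the hypothesis of Property 3 with constant $s$ and input law $\tau_T$. The same holds for the truncated channels, with the corresponding marginals as input laws.

*Proof:* Let $\alpha\ll\tau_T$ have image β, and put $f=\alpha/\tau_T$ and $g=\beta/\tau_Q$. Both $f(t)\tau(q,t)$ and $g(q)\tau(q,t)$ are probability measures. Pinsker's inequality gives

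$$\begin{aligned}D(\alpha\Vert\tau_T)-D(\beta\Vert\tau_Q)&=D(f\tau\Vert g\tau)\\&\ge\tfrac12\Big(\sum_{q,t}\tau(q,t)\,|f(t)-g(q)|\Big)^2\\&\ge\tfrac12\tau_{\min}^2(\max f-\min f)^2.\end{aligned}$$

For the last step, join a maximizer and a minimizer of $f$ by a simple path in the bipartite graph whose edges are the support of τ. This graph is connected by assumption. On the other hand,

$$D(\alpha\Vert\tau_T)\le\operatorname{Var}_{\tau_T}f\le\tfrac14(\max f-\min f)^2.$$

Together these give $D(\beta\Vert\tau_Q)\le sD(\alpha\Vert\tau_T)$.

For a truncated channel, complete the input by drawing the missing coordinate from its conditional law under τ. This changes neither the input divergence nor the output law. □

*Proof of Theorem 3 on the strip:* Regard each vector $R_{ij}$ or $L_{i,j+1}$ as a single variable. The two families have the same joint entropy. By invariance, they also have the same sum of marginal entropies. Properties 3 and 4 give

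$$M(\mathbf Q_{j+1})\le sM\big((L_{i,j+1})_i\big)=sM\big((R_{ij})_i\big)\le sM(\mathbf Q_j).$$

Hence $M(\mathbf Q_{J-1})\le s^{J-2}\,I\,H_\tau(Q)$.

For $2\le i\le I-1$, the components of $L_{iJ}$ have multi-information $\Delta(\tau)$. They arise through independent channels from rows $i+1$, $i$, and $i-1$ of $\mathbf Q_{J-1}$. By Property 3, these three location variables have multi-information at least $\Delta(\tau)$. Superadditivity gives

$$\lfloor I/3\rfloor\,\Delta(\tau)\le M(\mathbf Q_{J-1}),$$

and (3) follows from $I\le5\lfloor I/3\rfloor$. □

*Proof of Theorem 3 on the unbounded lattice:* Each cell law is a continuous affine function of the law of $\mathbf Q_1$. After averaging translates and taking a weak limit, we may assume that the field is translation invariant in $x$. Put

$$\bar M_j=\limsup_{n\to\infty}n^{-d}M(Q_{B_n,j})\le H_\tau(Q).$$

The multi-informations of $L_{B_n,j+1}$ and $R_{B_n,j}$ differ by $O(n^{d-1})$. Properties 3 and 4 thus give $\bar M_{j+1}\le s\bar M_j$.

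Let $A$ be a finite set of sites that precede $0$ in lexicographic order. Expand $M(Q_{B_n,j})$ in that order. All but $O(n^{d-1})$ terms are at least $\mathcal I(Q_{0j};Q_{A,j})$, so this mutual information is at most $\bar M_j$. By the chain rule and translation invariance, any $m$ distinct variables of $\mathbf Q_j$ have multi-information at most $(m-1)\bar M_j$.

The components of $L_{0J}$ arise through independent channels from $m$ distinct sites of $\mathbf Q_{J-1}$. Therefore

$$\Delta(\tau)\le(m-1)\bar M_{J-1}\le(m-1)\,s^{J-2}H_\tau(Q).\qquad\square$$

*Proof of Corollary 1:* The case of a point mass is trivial, so we exclude it. By Theorem 1, τ is separable. For a finite set $F$, put $F^+=\bigcup_k(F-v_k)$. By separability, the multi-information of a family of vectors $L_x$, or of vectors $R_x$, equals that of their individual components. Every component of $L_{F,j+1}$ occurs in $R_{F^+,j}$. Hence

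$$M(Q_{F,j+1})\le sM(L_{F,j+1})\le sM(R_{F^+,j})\le sM(Q_{F^+,j}).$$

After $n$ iterations the set has $O(n^d)$ sites, so $M(Q_{F,j+1})=O(s^nn^d)$. Letting $n\to\infty$ shows that the variables $Q_{x,j+1}$, $x\in F$, are independent. Each has law $\tau_Q$ by invariance. □

## APPENDIX E
## PROOF OF PROPOSITION 1

Code the binary values as $\pm1$, and put $\delta=256^{-J}$. For $t=(t^1,u,u')$, define

$$\tau(q,t)=\frac1{16}\,(1+\delta uu')\Big(1+\frac{q(u+u')}4\Big).$$

All entries are at least $1/32$. The variable $Q$ is uniform, and $\tau_T(t)=(1+\delta uu')/8$. Pinsker's inequality gives $\Delta(\tau)\ge\delta^2/2=2^{-16J-1}$.

The variable $T^1$ is uniform and independent of the others. With $b=(1+\delta)/4$,

$$E_\tau[T^2\mid Q]=E_\tau[T^3\mid Q]=bQ,\qquad E_\tau[T^2T^3\mid Q]=\delta,$$

$$E_\tau[Q\mid T]=(T^2+T^3)/4.$$

Start from a translation-invariant first column with mean zero. All later variables then have mean zero, and every right cell has law τ. For $r\ge1$, put $c_j(r)=E[Q_{0j}Q_{rj}]$. The left cells of column $j+1$ have law τ exactly when

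$$b^2c_j(1)=\delta. \tag{E.1}$$

For $r\ge1$, assumption H2) gives

$$\begin{aligned}c_{j+1}(r)&=\tfrac1{16}E\big[(T^2_{0j}+T^3_{-1,j})(T^2_{rj}+T^3_{r-1,j})\big]\\&=\tfrac{b^2}{16}\big(c_j(r-1)+2c_j(r)+c_j(r+1)\big).\end{aligned} \tag{E.2}$$

In this formula $c_j(0)$ stands for $\delta/b^2$, which accounts for the term $E[T^2_{0j}T^3_{0j}]=\delta$.

Define a time-independent solution of (E.2) by

$$\gamma(0)=\gamma(1)=\delta/b^2,\qquad\gamma(r+1)=(16/b^2-2)\,\gamma(r)-\gamma(r-1).$$

Since $1/4\le b\le1/2$, we have $\gamma(1)\le16\delta$, and induction gives $0<\gamma(r)\le\gamma(r+1)\le256\,\gamma(r)$. Consequently

$$\sum_{r=1}^{J-1}2\gamma(r)\le64\,\delta\,256^{J-2}<1. \tag{E.3}$$

It remains to realize these covariances in the first column. For $r\ge1$, cut ℤ into blocks of length $2r$ with a uniformly random offset. Independently in each block, place $r$ independent uniform signs followed by a copy of them. This process is translation invariant and centered. Its covariance is $1/2$ at lag $r$ and zero at all other positive lags.

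Let $\mathbf Q_1$ be the $r$th such process with probability $2\gamma(r)$, for $1\le r\le J-1$, and an i.i.d. uniform sequence with the remaining probability. This is possible by (E.3), and it gives $c_1(r)=\gamma(r)$ for $1\le r\le J-1$. By (E.2) and induction, $c_j(r)=\gamma(r)$ for $1\le r\le J-j$. Hence (E.1) holds for every $j\le J-1$, and the field with $J$ columns is invariant. □

## REFERENCES

[1] D. K. Pickard, "Unilateral Markov fields," *Adv. Appl. Probab.*, vol. 12, pp. 655–671, 1980.

[2] F. Champagnat, J. Idier, and Y. Goussard, "Stationary Markov random fields on a finite rectangular lattice," *IEEE Trans. Inform. Theory*, vol. 44, pp. 2901–2916, 1998.

[3] J. Idier and Y. Goussard, "Markov modeling for Bayesian restoration of two-dimensional layered structures," *IEEE Trans. Inform. Theory*, vol. 39, 1993.

[4] J. Mairesse and I. Marcovici, "Probabilistic cellular automata and random fields with i.i.d. directions," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 50, 2014; arXiv:1207.5917.

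[5] J. Casse and J.-F. Marckert, "Markovianity of the invariant distribution of probabilistic cellular automata on the line," *Stochastic Process. Appl.*, vol. 125, 2015; arXiv:1401.5365.

[6] I. Marcovici and S. Taati, "Positive-rate PCA and IPS with stationary Bernoulli measures are rapidly forgetful," arXiv:2605.16904, 2026.

[7] M. Pivato, "Building a stationary stochastic process from a finite-dimensional marginal," *Canad. J. Math.*, vol. 53, 2001; arXiv:math/0108081.

[8] R. Holley, "Free energy in a Markovian model of a lattice spin system," *Commun. Math. Phys.*, vol. 23, pp. 87–99, 1971.

[9] P. Dai Pra, P.-Y. Louis, and S. Rœlly, "Stationary measures and phase transition for a class of probabilistic cellular automata," *ESAIM Probab. Statist.*, vol. 6, pp. 89–104, 2002.

[10] U. Frisch, D. d'Humières, B. Hasslacher, P. Lallemand, Y. Pomeau, and J.-P. Rivet, "Lattice gas hydrodynamics in two and three dimensions," *Complex Systems*, vol. 1, pp. 649–707, 1987.

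[11] P. Gács and J. Körner, "Common information is far less than mutual information," *Probl. Control Inform. Theory*, vol. 2, pp. 149–162, 1973.

[12] O. E. Lanford and D. Ruelle, "Observables at infinity and states with short range correlations in statistical mechanics," *Commun. Math. Phys.*, vol. 13, pp. 194–215, 1969.

[13] R. Ahlswede and P. Gács, "Spreading of sets in product spaces and hypercontraction of the Markov operator," *Ann. Probab.*, vol. 4, pp. 925–939, 1976.
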